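# Orthogonal Reward Modification for Streaming Recommendation: Minimax Regret When the Importance Weights Must Be Learned

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A streaming recommender is retrained before many of its conversions have happened. The CBDF algorithm of Zhang et al. (SIGIR 2021) compensates with importance weights. Its regret bound has leading term $\widetilde O(w\sqrt{MdT})$ for $M$ actions, dimension $d$, horizon $T$ and largest weight $w$. That bound assumes exact weights and conditionally independent rewards, although the weights have to be estimated from the same censored logs. This paper removes both assumptions and determines the cost of learning the weights. Under the delay model of CBDF, for long horizons and moderate batch sizes, the minimax regret is $\widetilde\Theta(w^{3/2}\sqrt{MdT})$ with learned weights and $\widetilde\Theta(w^{1/2}\sqrt{MdT})$ with exact weights. Linear dependence on $w$ is therefore unattainable in the first case and suboptimal in the second. The upper bound is attained by an efficient algorithm, OBDF, whose modified reward has a bias exactly quadratic in the error of the delay model. For fixed $M$ and $d$, we also determine the minimax regret, up to logarithms, for every horizon, batch size and schedule of observation windows.

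**CCS CONCEPTS:** Information systems → Recommender systems; Theory of computation → Regret bounds.

**KEYWORDS:** censored conversions; batched bandit; orthogonal estimation; minimax regret

## 1 INTRODUCTION

A recommender that is retrained every day sees only the conversions that arrive before the day's log is closed. A user who will redeem a coupon next week looks exactly like a user who never will. Since the waiting time varies with the user and the item, ranking items by logged conversions favors fast items over good ones.

Zhang et al. [19] model this situation as a batched contextual bandit. Their algorithm CBDF multiplies each logged conversion by an importance weight, the inverse probability that a conversion is logged in time. Their Theorem 5.1 states the regret bound
$$\widetilde O\big(w\sqrt{MdT}+w\sqrt M\,dB\big),\tag{1}$$
where $B$ is the batch size and $w=w_{\max}$ bounds the weights. The proof assumes that rewards are conditionally independent, which the authors note can be arranged by a master algorithm. It also assumes that the weights are exact. CBDF itself estimates the weights with an exponential survival model, and (1) does not account for the estimation error.

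We show that this error determines the regret. Our results are as follows.

- We give a modified reward that needs no knowledge of the delay parameters. Its *total* bias over the horizon is $\widetilde O(w^3d)$ per action (Theorems 4.1 and 4.2).
- We prove regret bounds with leading term $\widetilde O(w^{3/2}\sqrt{MdT})$ for learned weights and $\widetilde O(w^{1/2}\sqrt{MdT})$ for exact weights. They need no conditional independence assumption (Theorems 5.1 and 5.2).
- We prove matching lower bounds, so learning the weights multiplies the minimax regret by $\widetilde\Theta(w)$ (Theorem 5.3).
- For fixed $M$ and $d$, we replace the largest weight by a sharp function of the whole window schedule (Theorem 5.4).

## 2 RELATED WORK

**Conversion Modeling under Delay.** Exponential delays with a log-linear hazard were proposed by Chapelle [5]. Yasui et al. [18] used importance weights and an artificial deadline, and [19] brought these ideas to bandits. Our modified reward compares two halves of the observation window. It linearizes the two-catch removal estimator from ecology [15], and it is a Neyman-orthogonal score in the sense of [6].

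**Bandits with Censored Conversions.** Vernade et al. [16] assume a known delay law. Vernade et al. [17] allow an unknown law shared by all actions, so that censoring does not change their ranking. In our notation they prove a leading term $\widetilde O(wd\sqrt T)$ and a lower bound $\Omega(\min\{T,\sqrt{wMT}\})$. They also anticipate that Bernstein-type intervals would improve the upper bound when $w$ is known, which our exact-weight result confirms in the present model. Manegueu et al. [13] treat arm-dependent delays without contexts or a closing log. Gigli and Stella [9] learn the delay law within Thompson sampling and evaluate it empirically. Schlisselberg et al. [14] give near-optimal delay penalties for linear bandits. We know of no earlier minimax rate for weights that depend on the context and action and are learned from censored logs.

**Batched Linear Bandits.** Without censoring, Han et al. [10] prove $\widetilde O(\sqrt{dT}+dB)$ for a shared parameter. We use several established tools: independent levels [3, 7], determinant doubling [1], uncertainty weighting [12], online Newton steps [8, 11], and inverse gap weighting [2, 8]. The averaging step of our lower bound follows [4].

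## 3 BATCHED BANDIT WITH UNKNOWN DELAYS

### 3.1 Problem Formulation

**Episodes.** There are $T=NB\ge2$ steps, divided into $N$ episodes of $B$ steps. The agent uses one fixed, possibly randomized, policy within an episode and receives feedback at its end. Our upper bounds only use that each episode has at most $B$ steps.

**Contexts, windows and actions.** Step $t$ has a context $S_t\in\mathbb R^d$ with $\|S_t\|_2\le1$. It also has a *window* $\tau_t>0$, the time from the recommendation (and click) to the closing of the log. Both sequences are arbitrary and fixed in advance, and $(S_t,\tau_t)$ is revealed at step $t$. The agent executes $A_t\in\mathcal A$, where $|\mathcal A|=M\ge2$.

**Reward.** Action $A$ would produce a click $C_{t,A}\in\{0,1\}$ and an eventual conversion $V_{t,A}\in\{0,1\}$, with $V_{t,A}\le C_{t,A}$. As in [19], for a known $\lambda\in[0,1)$,
$$r_{t,A}:=\mathbb E[\lambda C_{t,A}+(1-\lambda)V_{t,A}]=\langle\theta_A^*,S_t\rangle,\qquad\|\theta_A^*\|_2\le1 .$$
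The conversion probability $v_{t,A}=\mathbb E[V_{t,A}]$ need not be linear.

**Delay.** Given $V_{t,A}=1$, the delay $\gamma_{t,A}$ is exponential with hazard $h_{t,A}=\exp\langle\beta_A^*,S_t\rangle$. Here $\|\beta_A^*\|_2\le\Lambda$ for a known $\Lambda\ge1$. These potential outcomes are independent across steps. For the executed action, the agent sees $C_t$, the indicator $Y_t=V_t\mathbf 1\{\gamma_t\le\tau_t\}$, and the delay $\gamma_t$ if $Y_t=1$.

**Weights.** The exact importance weight is $w_{t,A}=1/(1-e^{-h_{t,A}\tau_t})$. We assume $w_{t,A}\le w$ for a known $w$. We say that the weights are *exact* if the vectors $\beta_A^*$ are given to the agent, and *learned* otherwise. To treat both cases together, set
$$k=1\ \text{ for exact weights},\qquad k=3\ \text{ for learned weights}.$$

**Regret.** Define
$$\mathcal R=\sum_{t=1}^T\Big(\max_A r_{t,A}-r_{t,A_t}\Big),\qquad \mathcal R^{\rm fix}=\max_A\sum_{t=1}^T(r_{t,A}-r_{t,A_t})\le\mathcal R .$$
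The first is the regret against the optimal policy. The second is the quantity displayed in [19].

**Table 1: Notation for the analysis, with confidence parameter $\delta\in(0,1]$.**

| Symbol | Meaning |
|---|---|
| $L$ | $\ln(6M\Lambda^2T^2/\delta)$, which exceeds 3 |
| $\sigma^2$ | variance scale $20w^k$ |
| $\Gamma$ | bias budget: $0$ if $k=1$, and $2\cdot10^4\,w^3dL^3$ if $k=3$ |
| $c$ | a positive universal constant, which may change between uses |

### 3.2 Problem Analysis

Logged conversions have density $vhe^{-hu}\approx vh(1-hu)$ on a short window. Their number reveals the product $vh$. Separating $v$ from $h$ requires detecting the decay of this density, which has relative size $h\tau\approx1/w$. That takes about $w^2$ logged conversions, and hence about $w^3$ recommendations. Theorem 5.3 makes this precise.

The upper bound faces a second difficulty. A plug-in weight passes the error of the hazard model into the reward at first order, and linear regression can magnify a systematic error by $\sqrt d$. Moreover, the hazard can be learned only where conversions occur. We therefore need a reward that is insensitive to hazard errors, and a regression in which no record has much influence.

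## 4 ORTHOGONAL BANDIT WITH DELAYED FEEDBACK

### 4.1 Algorithm Overview

OBDF keeps the three stages of CBDF: reward modification, policy updating and online recommendation. All of its matrices are maintained by one rule. The *clipped update* of $\Phi$ by $S$ with threshold $\varrho$ is
$$\omega=\min\big\{1,\ \varrho/\|S\|^2_{\Phi^{-1}}\big\},\qquad\Phi\leftarrow\Phi+\omega SS^\top,\tag{2}$$
where $\|x\|_Q^2=x^\top Qx$, and $\omega=1$ if $S=0$.

### 4.2 Orthogonal Reward Modification

*4.2.1 A Reward with Quadratic Bias.* Consider one record and place a deadline in the middle of its window. Let
$$Y'=Y\mathbf 1\{\gamma\le\tau/2\},\qquad Y''=Y-Y',\qquad q=1-e^{-h\tau/2}.$$
Since $q(2-q)=1-e^{-h\tau}\ge1/w$, we have $q\ge1/(2w)$. Given a prediction $\hat q$, define
$$\widetilde R^{\rm mod}=\frac{2Y'}{\hat q}-\frac{Y'-Y''}{\hat q^2},\qquad R^{\rm mod}=\lambda C+(1-\lambda)\widetilde R^{\rm mod}.\tag{3}$$
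When $\hat q<1/2$, an early conversion contributes a negative amount and a late conversion contributes a positive one.

**Theorem 4.1 (Quadratic Bias).** *Let $\hat q\in[1/(2w),1]$ be chosen independently of the record's outcome, and let $b=v(1-q/\hat q)^2$. Then*
$$\mathbb E[R^{\rm mod}]=r-(1-\lambda)b,\qquad|R^{\rm mod}|\le\sigma^2,\qquad\mathbb E[(R^{\rm mod})^2]\le\sigma^2(1+b).\tag{4}$$

With exact weights we instead use the reward $R^{\rm mod}=\lambda C+(1-\lambda)w_{t,A}Y$ of [19]. It is unbiased, and both its magnitude and its second moment are at most $w$. So (4) holds with $b=0$.

*4.2.2 Online Estimation of the Delay Model.* Put $z=\ln(h\tau)=\langle\beta_A^*,S\rangle+\ln\tau$, and define
$$q(z)=1-\exp(-e^z/2),\qquad\psi(z)=\frac1{1-\exp(-e^z)}\int_0^{e^z}\frac{1-e^{-s}}s\,ds .$$
Lemma A.2 shows that $\psi(z)$ is the mean of $\ln(\tau/\gamma)$ given $Y=1$. Let $z_0$ solve $q(z_0)=1/(2w)$, so that every true $z$ is at least $z_0$. Set
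$$\bar\psi(z)=\psi(\max\{z,z_0\})+\min\{z-z_0,0\}.$$

> **Algorithm 1: Orthogonal Reward Modification (ORM), for one action**
>
> Initialize $\beta=0$ and $H=\Lambda^{-2}I$. For each record, in time order:
>
> 1. Set $\hat z=\langle\beta,S\rangle+\ln\tau$ and $\hat q=q(\max\{\hat z,z_0\})$.
> 2. Output $R^{\rm mod}$ from (3).
> 3. If $Y=1$, apply (2) to $H$ with threshold $1/(16w)$. Then, with the updated $H$, set $\beta\leftarrow\beta+4w\,\omega\,H^{-1}S\,\big(\ln(\tau/\gamma)-\bar\psi(\hat z)\big)$.

**Theorem 4.2 (Total Bias).** *Suppose ORM is fed some of the steps at which action $A$ is executed, and the inclusion of each step is determined before its outcome. Let $b_i$ be the quantity $b$ of the $i$-th record. Then $\sum_ib_i\le\Gamma$ with probability at least $1-4Te^{-L}$.*

### 4.3 Model Training and Online Recommendation

*4.3.1 The Main Policy.* Choose a parameter $K\in[1,M]$. There are levels $\ell=0,\dots,\bar\ell$, where $\bar\ell=\lceil\log_2T\rceil$. Set
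$$\epsilon_\ell=\frac{2^{-\ell}}K,\qquad\frac1{\rho_\ell}=\frac{16\sigma^2L}{\epsilon_\ell^2}+\frac{12\Gamma}{\epsilon_\ell},\qquad M_0=M,\qquad M_\ell=1\ \ (\ell\ge1).$$
Each pair $(\ell,A)$ has its own copy of ORM, a matrix $\Phi_{\ell,A}$ initialized to $I$, and a vector $u_{\ell,A}$ initialized to $0$. At level 0, all actions share one matrix. Write $\hat\theta_{\ell,A}=\Phi_{\ell,A}^{-1}u_{\ell,A}$.

> **Algorithm 2: One episode of OBDF**
>
> *Online recommendation.* For each context $S$, start with candidates $\mathcal C=\mathcal A$. For $\ell=0,\dots,\bar\ell$:
>
> 1. If some $A\in\mathcal C$ has $\|S\|^2_{\Phi_{\ell,A}^{-1}}>\rho_\ell/M_\ell$, give the step label $\ell$ and leave the loop. Execute a uniformly random action if $\ell=0$, and the first such $A$ if $\ell\ge1$.
> 2. Otherwise, keep the candidates whose estimate $\langle\hat\theta_{\ell,A},S\rangle$ is within $2\epsilon_\ell$ of the largest estimate in $\mathcal C$.
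>
> If all levels are passed, execute the first remaining candidate and use label $\bar\ell+1$.
>
> *Batch policy updating.* At the end of the episode, go through the records in time order. For a record with label $\ell\le\bar\ell$ and action $A$:
>
> 3. Obtain $R^{\rm mod}$ from the copy $(\ell,A)$ of ORM, or from the exact weight if $k=1$.
> 4. Apply (2) to $\Phi_{\ell,A}$ with threshold $\rho_\ell/M_\ell$, and add $\omega M_\ell R^{\rm mod}S$ to $u_{\ell,A}$.

With rank-one inverse updates, a step costs $O(Md^2\log T)$ arithmetic operations and $O(1)$ evaluations of scalar functions.

*4.3.2 A Variant for Short Horizons.* OBDF-G keeps one copy of ORM, one matrix (initially $I$) and one estimate (initially $0$) per action. Its matrices are updated by (2) with threshold $1/\sigma^2$. If $\Phi_A^n$ and $\theta_A^n$ are the values at the start of episode $n$, then
$$\theta_A^{n+1}=\arg\min_{\|\theta\|_2\le1}\ \|\theta-\theta_A^n\|^2_{\Phi_A^n}+\sum_i\omega_i\big(R_i^{\rm mod}-\langle\theta,S_i\rangle\big)^2,\tag{5}$$
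where the sum runs over that episode's records with action $A$. Given $S$, let $\hat r_A=\langle\theta_A^n,S\rangle$. The policy samples from
$$p(A)=\frac1{\nu+\mu(\max_{A'}\hat r_{A'}-\hat r_A)},\tag{6}$$
where $\mu>0$ is a parameter and $\nu\in[1,M]$ normalizes $p$.

## 5 DISCUSSIONS

**Regret analysis.** All proofs are in Appendix A. The main result is the following.

**Theorem 5.1 (Regret Bound of OBDF).** *For every sequence of contexts and windows and every $K\in[1,M]$, with probability at least $1-\delta$,*
$$\mathcal R\le c\Big(L\sqrt{w^kMdT}+\frac{LMdB}K+L^2MdK\,(w^kK+\Gamma)\Big).$$

In particular, $K=1$ gives
$$\mathcal R=\begin{cases}\widetilde O\big(w^{3/2}\sqrt{MdT}+MdB+w^3Md^2\big)&\text{with learned weights},\\[2pt] \widetilde O\big(w^{1/2}\sqrt{MdT}+MdB\big)&\text{with exact weights}.\end{cases}$$
In the second line, the term $wMd$ is absorbed using $\mathcal R\le T$. Taking $K=M$ reduces the batch term to $dB$ and enlarges only the last term, which is polylogarithmic in $T$. The variant OBDF-G removes that last term.

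**Theorem 5.2 (Regret Bound of OBDF-G).** *For every $T$, suitable choices of $\mu$ give, respectively,*
$$\mathbb E\mathcal R^{\rm fix}\le c\big(\sqrt{w^kMdTL^3}+MdBL\big),\qquad\mathbb E\mathcal R\le c\big(M\sqrt{w^kdTL^3}+MdBL\big).$$

**Optimality.** Neither exponent of $w$ can be lowered.

**Theorem 5.3 (Lower Bound).** *Let $d\ge2$, $\Lambda\ge2$ and $w>1$. If $T\ge w^kMd^2$, every algorithm has an instance with*
$$\mathbb E\mathcal R\ge c(1-\lambda)\sqrt{w^kMdT}.$$
*For every $T$, it also has an instance with $\mathbb E\mathcal R^{\rm fix}\ge c(1-\lambda)\min\{T,\sqrt{w^kMT}\}$.*

**Remark 1.** Fix $\lambda<1$ and take $\delta=1/T$. By Theorems 5.1 and 5.3, the minimax value of $\mathbb E\mathcal R$ is
$$\widetilde\Theta\big(w^{k/2}\sqrt{MdT}\big)\qquad\text{whenever}\quad T\ge w^kMd^3\ \text{ and }\ B\le\sqrt{w^kT/(Md)} .$$
With $K=M$, the same rate holds for all $B\le\sqrt{w^kMT/d}$ once $T\ge w^kM^3d(M+d)^2$. This covers the batch size $B\asymp\sqrt{T/d}$ recommended in [19]. For bounded $M$, Theorem 5.2 gives the same rate already from $T\ge w^kMd^2$.

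**Unequal windows.** A single click just before the log closes makes $w$ large, so $w$ can be a poor summary of the schedule. Suppose that the windows are known and that all hazards are at least 1, meaning that mean delays are at most one time unit. Then $w_{t,A}\le W_t:=1/(1-e^{-\tau_t})$. Let $W_{(n)}$ be the $n$-th largest $W_t$, and define
$$\Psi_k=\max_{1\le n\le T}\min\Big\{n,\sqrt{nW_{(n)}^k}\Big\}.$$

**Theorem 5.4 (Every Window Schedule).** *Fix $M,d,\Lambda\ge2$ and $\lambda<1$. Uniformly over $T$, $B$ and the windows, the minimax values of both $\mathbb E\mathcal R$ and $\mathbb E\mathcal R^{\rm fix}$ over these instances are $\widetilde\Theta(\Psi_k+B)$. The hidden factors are polylogarithmic in $T$.*

**Remark 2.** Let each episode last one time unit, with evenly spaced steps. Its windows are $1,(B-1)/B,\dots,1/B$, so $W_{(n)}\asymp\min\{B,T/n\}$. This gives
$$\Psi_1\asymp\sqrt T,\qquad\Psi_3\asymp\min\{B\sqrt T,\ T^{3/4}\}.$$
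For $B\asymp\sqrt T$ we have $w\asymp\sqrt T$, and (1) is linear in $T$. The minimax regret is $\widetilde\Theta(\sqrt T)$ with exact weights and $\widetilde\Theta(T^{3/4})$ with learned weights. The hard instance places one type of user near the ends of episodes.

If each log stays open for one more episode, then $w\le2$. Separate copies of OBDF on odd and even episodes then achieve $\widetilde O(\sqrt T)$ with learned weights.

**Comparison with CBDF.** With exact weights, Theorem 5.1 improves the leading term of (1) by a factor $\sqrt w$, and does so for the larger regret $\mathcal R$. With $K=M$, it also improves the batch term by a factor $w\sqrt M$, at an additive cost of $\widetilde O(wM^3d)$. With learned weights, Theorem 5.3 shows that no algorithm satisfies (1), even for $\mathcal R^{\rm fix}$.

The batch term $MdB$ obtained with $K=1$ can exceed the one in (1). However, the factor $\sqrt M$ in that term of (1) does not hold for CBDF in general. Take $w\le2$, $M=B=d^3$, and one action that is better than the others by a constant. After the initial episode, repeat a unit context orthogonal to the earlier ones. The frozen UCB policy then spends a whole episode on each action. Over $M$ episodes it loses $\Omega(d^6)$, whereas (1) is $\widetilde O(d^{11/2})$.

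## 6 CONCLUSION

Learning the importance weights from censored logs changes the minimax dependence on the largest weight from $w^{1/2}$ to $w^{3/2}$. A reward with quadratic bias attains this rate efficiently, with the optimal factor $\sqrt{MdT}$.

The results are theoretical, and the constants are not optimized. We do not claim that the additive terms are sharp in $M$ and $d$, or that the dependence on $d$ is sharp for $\mathcal R^{\rm fix}$. The upper bounds for learned weights rely on the exponential delay model of [19].

## A PROOF OF THEOREMS

### A.1 Two Lemmas

**Lemma A.1.** *Start from $I$ or $\Lambda^{-2}I$ and apply at most $T$ clipped updates with threshold $\varrho\le1$. Let $\kappa_i=\omega_i\|S_i\|^2_{\Phi^{-1}}$, evaluated just after update $i$.*

1. *We have $\kappa_i\le\varrho$ and $\sum_i\kappa_i\le dL$. At most $2dL/\varrho$ updates have $\omega_i<1$. At most $2dL$ episodes more than double $\det\Phi$.*
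2. *If the current matrix satisfies $\|S\|^2_{\Phi^{-1}}\le\varrho$, then the coefficients $\alpha_i=\omega_iS^\top\Phi^{-1}S_i$ of the updates so far satisfy $|\alpha_i|\le\varrho$ and $\sum_i\alpha_i^2\le\varrho$.*
3. *Suppose each $S_i$ satisfies $\|S_i\|^2_{\Phi^{-1}}>\varrho$ for the matrix at the start of its episode. Then there are at most $3dL/\varrho+2dLB$ updates.*

*Proof.* Let $x_i=\min\{\|S_i\|^2_{\Phi^{-1}},\varrho\}$, evaluated just before update $i$. This update multiplies the determinant by $1+x_i$, and $\kappa_i=x_i/(1+x_i)\le\ln(1+x_i)$. The log-determinant grows by at most $d\ln(1+\Lambda^2T)\le dL$ in total. Since $\omega_i<1$ forces $x_i=\varrho$, and $\ln(1+\varrho)\ge\varrho/2$, part 1 follows.

For part 2, Cauchy–Schwarz gives $\alpha_i^2\le\varrho\kappa_i\le\varrho^2$. Also,
$$\sum_i\alpha_i^2\le S^\top\Phi^{-1}\Big(\sum_i\omega_iS_iS_i^\top\Big)\Phi^{-1}S\le\varrho .$$

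For part 3, note that
$$\Phi'\succeq\Phi\succ0\quad\Longrightarrow\quad\Phi'\preceq\frac{\det\Phi'}{\det\Phi}\,\Phi,\tag{7}$$
because all eigenvalues of $\Phi^{-1/2}\Phi'\Phi^{-1/2}$ are at least 1. In an episode that at most doubles the determinant, (7) gives $x_i\ge\varrho/2$, and hence $\ln(1+x_i)\ge\varrho/3$. Such episodes contain at most $3dL/\varrho$ updates in total. The other episodes contain at most $2dLB$. □

**Lemma A.2.** *We have $0<q'(z)\le q(z)$ and $q(z)/2\le\psi'(z)\le1$. Given $Y=1$, the variable $\zeta=\ln(\tau/\gamma)-\psi(z)$ satisfies*
$$\mathbb E\zeta=0,\qquad\mathbb E\zeta^2\le6,\qquad\Pr\{|\zeta|>2L\}\le3e^{-L}.$$

*Proof.* Write $y=e^z$. First, $q'(z)=(y/2)e^{-y/2}\le1-e^{-y/2}$. Next,
$$1-\psi'(z)=\frac{ye^{-y}}{(1-e^{-y})^2}\int_0^y\frac{1-e^{-s}}s\,ds\ \ge0 .$$
By convexity, $(1-e^{-s})/s=\int_0^1e^{-sx}dx\le(1+e^{-s})/2$. So the integral is at most $(y+1-e^{-y})/2$. Using $y\le2\sinh(y/2)$, we get
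$$1-\psi'(z)\le\frac12\Big[\frac{y^2}{4\sinh^2(y/2)}+\frac{ye^{-y/2}}{2\sinh(y/2)}\Big]\le\frac{1+e^{-y/2}}2=1-\frac{q(z)}2 .$$

Given $Y=1$, the ratio $U=\gamma/\tau$ has distribution function $(1-e^{-ys})/(1-e^{-y})$ on $[0,1]$. Hence $\mathbb E[-\ln U]=\int_0^1\Pr\{U\le s\}\,ds/s=\psi(z)$.

Let $a=\min\{1,1/y\}$ and $s\ge0$. The density of $U$ is at most $y/(1-e^{-y})\le1+y\le2/a$, so $\Pr\{U<ae^{-s}\}\le2e^{-s}$. The probability $\Pr\{U>ae^s\}$ is zero if $y\le1$, and at most $\exp(-e^s)\le e^{-s}$ otherwise. Thus $X=\ln(a/U)$ satisfies $\Pr\{|X|>s\}\le3e^{-s}$. It follows that $\mathbb E|X|\le3\le L$ and $\mathbb EX^2\le6$. Since $\zeta=X-\mathbb EX$, the claims follow. □

### A.2 Proof of Theorem 4.1

By memorylessness, $\mathbb EY'=vq$ and $\mathbb EY''=vq(1-q)$. With $x=q/\hat q$,
$$\mathbb E\widetilde R^{\rm mod}=v(2x-x^2)=v-b .$$
Since $|2\hat q-1|\le1$, we have $|\widetilde R^{\rm mod}|\le Y/\hat q^2\le4w^2$. Using $\mathbb EY\le2vq$ and $x\le5/4+(1-x)^2$,
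$$\mathbb E(\widetilde R^{\rm mod})^2\le\frac{2vx}{\hat q^3}\le16w^3\Big(\frac54+b\Big)\le20w^3(1+b).$$
Finally, $R^{\rm mod}$ is a convex combination of $\widetilde R^{\rm mod}$ and $C\in\{0,1\}$, which gives (4). □

### A.3 Proof of Theorem 4.2

Conditional expectations $\mathbb E_i$ are taken given everything that precedes the outcome of record $i$. Set $\eta=4w$ and
$$\Delta_i=\hat z_i-z_i,\qquad g_i=\bar\psi(\hat z_i)-\psi(z_i),\qquad D_i=g_i\Delta_i .$$
By Lemma A.2, the slopes of $\bar\psi$ lie in $[1/\eta,1]$. Since $\bar\psi(z_i)=\psi(z_i)$, this gives $\Delta_i^2\le\eta D_i$ and $g_i^2\le D_i$. Write $\sum'$ for sums over records with $Y_i=1$, and let $Q=\sum'\omega_iD_i$.

*Step 1: bounding $Q$.* The potential $\|\beta-\beta_A^*\|_H^2$ is initially at most 1. At a logged conversion, it changes by
$$\omega_i\Delta_i^2+2\eta\omega_i\Delta_i(\zeta_i-g_i)+\eta^2\omega_i\kappa_i(\zeta_i-g_i)^2\ \le\ -\frac\eta2\omega_iD_i+2\eta\omega_i\Delta_i\zeta_i+2\eta^2\kappa_i\zeta_i^2,$$
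where we used $\kappa_i\le1/(4\eta)$. Except with probability $3Te^{-L}$, all $|\zeta_i|$ are at most $2L$. On that event, summing and applying Lemma A.1 gives
$$\frac\eta2Q\le1+2\eta{\sum}'\omega_i\Delta_i\zeta_i+8\eta^2dL^3.\tag{8}$$

The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$, because the derivative of $\ln(1+x+x^2/2)-x+x^2/2$ has the sign of $x$. So every centered $X$ satisfies $\mathbb E\exp(X-X^2/2-\mathbb EX^2/2)\le1$. Apply this conditionally to $X=s\omega_i\Delta_i\zeta_i$ at each logged conversion, with $s=1/(32\eta L^2)$. By Markov's inequality, except with a further probability $e^{-L}$,
$${\sum}'\omega_i\Delta_i\zeta_i\le\frac Ls+\frac s2{\sum}'\omega_i^2\Delta_i^2(\zeta_i^2+6)\le32\eta L^3+\frac Q8 .$$
Substituting into (8) yields $Q\le292\eta dL^3=1168\,wdL^3$.

*Step 2: from $Q$ to the bias.* Let $\phi_i=(q_i-\hat q_i)^2/(q_i\hat q_i^2)$. Since $\mathbb E_iY_i\ge v_iq_i$, we have $b_i\le\mathbb E_i[Y_i\phi_i]$. Both $q_i$ and $\hat q_i$ lie in $[1/(2w),1]$, so
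$$\phi_i\le4w^2\,\frac{(q_i-\hat q_i)^2}{\max\{q_i,\hat q_i\}}\le4w^2 .$$
The point $\max\{\hat z_i,z_0\}$ lies between $\hat z_i$ and $z_i$. Lemma A.2 gives $\psi'\ge q'/2$ and $(\ln q)'\le1$. Therefore
$$D_i\ge\frac12|q_i-\hat q_i|\,|\ln q_i-\ln\hat q_i|\ge\frac{(q_i-\hat q_i)^2}{2\max\{q_i,\hat q_i\}},$$
and so $\phi_i\le8w^2D_i$. By Lemma A.1, at most $32wdL$ logged conversions have $\omega_i<1$. Hence
$$\sum_iY_i\phi_i\le8w^2Q+128w^3dL\le9472\,w^3dL^3 .$$

For $X\in[0,1]$ we have $\mathbb E\exp(\mathbb EX/2-X)\le1$. Apply this conditionally to $X=Y_i\phi_i/(4w^2)$. Except with probability $e^{-L}$,
$$\sum_ib_i\le2\sum_iY_i\phi_i+8w^2L\le\Gamma .$$
The total failure probability is at most $(3T+2)e^{-L}\le4Te^{-L}$. □

### A.4 Proof of Theorem 5.1

*Step 1: independence.* For every step and every label, draw an independent copy of the potential outcomes. Include the uniformly random action in copy 0, and let a step with label $\ell$ use copy $\ell$. This does not change the law of the process, because the label is chosen before any copy for that step is used.

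Let $\mathcal G_\ell$ be generated by copies $0,\dots,\ell-1$ of all steps. We claim that $\mathcal G_\ell$ determines:

- which steps reach level $\ell$, and their candidate sets;
- which steps receive label $\ell$, and their actions if $\ell\ge1$;
- all level-$\ell$ matrices $\Phi_{\ell,A}$ and their update weights.

Given the first item, the other two follow by induction over episodes, since line 1 and the matrix update in line 4 of Algorithm 2 use no outcomes. At level 0, the shared matrix does not depend on the random actions either. The level-$\ell$ estimates are then determined by $\mathcal G_{\ell+1}$, because each level has its own copies of ORM. This gives the first item for level $\ell+1$. The first item is trivial at level 0, so the claim follows.

*Step 2: confidence bounds.* Fix $(t,\ell,A)$ and condition on $\mathcal G_\ell$. Write $\rho=\rho_\ell$ and $\epsilon=\epsilon_\ell$, and let $\Phi$ be the matrix $\Phi_{\ell,A}$ in force at step $t$. Suppose that $\|S_t\|^2_{\Phi^{-1}}\le\rho/M_\ell$.

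For the records $i$ that make up $\Phi$, set $I_i=\mathbf 1\{A_i=A\}$, $J_i=M_\ell I_i$ and $r_i=\langle\theta_A^*,S_i\rangle$. Given the earlier records, $J_i$ has mean 1 and second moment $M_\ell$. With $\alpha_i$ as in Lemma A.1,
$$\langle\hat\theta_{\ell,A}-\theta_A^*,S_t\rangle=\sum_i\alpha_i(J_iR_i^{\rm mod}-r_i)-S_t^\top\Phi^{-1}\theta_A^*.\tag{9}$$
By Step 1 the $\alpha_i$ are fixed. They satisfy $M_\ell|\alpha_i|\le\rho$ and $M_\ell\sum_i\alpha_i^2\le\rho$. The last term of (9) has magnitude at most $\sqrt\rho\le\epsilon/4$.

Take $s=4L/\epsilon$, so that $s\rho\sigma^2\le\epsilon/4\le1$. For either sign, let $X_i=\pm s\alpha_iJ_iR_i^{\rm mod}$. Then $|X_i|\le1$, and so $e^{X_i}\le1+X_i+X_i^2$. By (4), given the earlier records and $A_i$,
$$\mathbb E\,e^{X_i}\le U_i+2s\rho I_ib_i,\qquad U_i:=1\pm s\alpha_iJ_ir_i+s^2\alpha_i^2J_i^2\sigma^2 .$$
Since $r_i^2\le\sigma^2$ and $1+x+x^2\ge3/4$, we have $U_i\ge3/4$. The bound is therefore at most $U_i\exp(3s\rho I_ib_i)$. Averaging over $A_i$ gives
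$$\mathbb E\exp(X_i-3s\rho I_ib_i)\le\exp\big(\pm s\alpha_ir_i+s^2\sigma^2M_\ell\alpha_i^2\big).$$
Iterate over $i$ and apply Markov's inequality for both signs. Except with probability $2e^{-L}$,
$$\Big|\sum_i\alpha_i(J_iR_i^{\rm mod}-r_i)\Big|\le\frac Ls+s\sigma^2\rho+3\rho\sum_iI_ib_i .$$
On the event of Theorem 4.2, each of the three terms is at most $\epsilon/4$. Thus (9) has magnitude at most $\epsilon$.

There are at most $T$ levels. A union bound over the triples $(t,\ell,A)$ and the copies of ORM gives failure probability at most $6MT^2e^{-L}\le\delta$. Assume from now on that no failure occurs.

*Step 3: summing the regret.* Every estimate used for elimination at level $\ell$ is accurate to $\epsilon_\ell$. So an optimal action always survives, and every survivor of level $\ell$ has gap at most $4\epsilon_\ell$. A step with label $\ell\in\{1,\dots,\bar\ell\}$ therefore costs at most $8\epsilon_\ell$. The steps with label $\bar\ell+1$ cost at most 4 in total.

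Let $T_\ell$ be the number of steps with label $\ell$. Part 3 of Lemma A.1 gives
$$T_0\le\frac{3MdL}{\rho_0}+2dLB,\qquad T_\ell\le\frac{3MdL}{\rho_\ell}+2MdLB\quad(1\le\ell\le\bar\ell).$$
Put $a=48\sigma^2MdL^2$. Since also $T_\ell\le T$,
$$\mathcal R\le4+aK^2+36MdL\Gamma K+2dLB+8\sum_{\ell=1}^{\bar\ell}\Big(\min\Big\{\epsilon_\ell T,\frac a{\epsilon_\ell}\Big\}+36MdL\Gamma+2MdLB\epsilon_\ell\Big).$$
Splitting the sum at $\epsilon_\ell=\sqrt{a/T}$ gives two geometric series, so the minima add up to at most $4\sqrt{aT}$. The theorem follows from $\sum_{\ell\ge1}\epsilon_\ell\le1/K$, $\bar\ell\le L$ and $1\le K\le M$. □

### A.5 Proof of Theorem 5.2

Put $\Xi=w^kdL^3$. In Steps 1 and 2 we fix an action $A$ and omit its subscript.

*Step 1: a potential argument.* Write $R_i^{\rm mod}=r_i+\xi_i-(1-\lambda)b_i$, where $\xi_i$ is conditionally centered. Summing over the records of episode $n$, define
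$$u=\sum_i\omega_i\xi_iS_i,\qquad\bar b_n=\sum_ib_i,\qquad F_n(\theta)=\|\theta-\theta^n\|^2_{\Phi^n}+\sum_i\omega_i\langle\theta-\theta^*,S_i\rangle^2 .$$
Up to a constant, the objective in (5) is $F_n(\theta)-2\sum_i\omega_i(R_i^{\rm mod}-r_i)\langle\theta,S_i\rangle$. Its Hessian is $2\Phi^{n+1}$. Hence, for every $\theta$ in the unit ball,
$$F_n(\theta^{n+1})+\|\theta^{n+1}-\theta\|^2_{\Phi^{n+1}}\le F_n(\theta)+2\langle u,\theta^{n+1}-\theta\rangle+4\bar b_n.\tag{10}$$
Let $\bar\theta$ minimize $F_n$ over the ball, and write $\|u\|_*=\|u\|_{(\Phi^{n+1})^{-1}}$. Taking $\theta=\bar\theta$ in (10) gives $\|\theta^{n+1}-\bar\theta\|^2_{\Phi^{n+1}}\le4\|u\|_*^2+8\bar b_n$. Consequently,
$$2\langle u,\theta^{n+1}-\bar\theta\rangle\le5\|u\|_*^2+8\bar b_n .$$

Condition on the earlier episodes and on all actions of episode $n$. Then $\bar\theta$, $\Phi^{n+1}$ and the $\omega_i$ are fixed, while the $\xi_i$ remain martingale differences. Thus $\mathbb E\langle u,\bar\theta-\theta^*\rangle=0$. By (4) and $\kappa_i\le1/\sigma^2$, we also have $\mathbb E\|u\|_*^2\le\mathbb E[\sigma^2\sum_i\kappa_i+\bar b_n]$.

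Now take $\theta=\theta^*$ in (10). Since $F_n(\theta^*)=\|\theta^n-\theta^*\|^2_{\Phi^n}$, the sum over episodes telescopes:
$$\mathbb E\sum_nF_n(\theta^{n+1})\le1+5\sigma^2dL+17\,\mathbb E\sum_n\bar b_n\le c\,\Xi .$$
The last inequality uses Theorem 4.2, together with $b_i\le4w^2$ on its failure event.

*Step 2: prediction errors.* Call step $t$ *fresh for $A$* if the earlier steps of its episode multiply $\det\Phi$ by at most 2. This property is determined before $A_t$ is drawn. By Lemma A.1, at most $2dLB$ steps are not fresh for $A$.

One update at most doubles the determinant. So by (7), the fresh records of episode $n$ satisfy $\sum\omega_iS_iS_i^\top\preceq4\Phi^n$. Let $e_{t,A}=\langle\theta^n-\theta^*,S_t\rangle$ for $t$ in episode $n$. Splitting this error at $\theta^{n+1}$ shows that the fresh records satisfy $\sum\omega_ie_{i,A}^2\le8F_n(\theta^{n+1})$. At most $2\sigma^2dL$ records have $\omega_i<1$, and $|e_{t,A}|\le2$. Therefore
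$$\mathbb E\sum_{t\text{ fresh for }A}p_t(A)\,e_{t,A}^2\le c\,\Xi.\tag{11}$$

*Step 3: regret.* For any action $A^\circ$, (6) gives $\sum_Ap(A)(\hat r_{A^\circ}-\hat r_A)=(M-1/p(A^\circ))/\mu$. Since $|e|\le1/(\mu p)+\mu pe^2/4$,
$$\sum_Ap_t(A)(r_{t,A^\circ}-r_{t,A})\le\frac M\mu+\frac\mu4p_t(A^\circ)e_{t,A^\circ}^2+\sum_Ap_t(A)|e_{t,A}| .$$
Consider a deterministic comparator sequence $A_t^\circ$ that uses at most $m$ distinct actions. Apply this inequality at the steps that are fresh for $A_t^\circ$. The other steps cost at most $2mdLB$ in total. By (11) and Cauchy–Schwarz, the last term has expected sum at most $c\sqrt{M\Xi T}+4MdLB$.

With $\mu=\sqrt{MT/(m\Xi)}$, the expected regret against the comparator is therefore at most $c(\sqrt{mM\Xi T}+MdLB)$. The cases $m=1$ and $m=M$ give the two claims. □

### A.6 Proof of Theorem 5.3

We prove a statement for general windows. Let $n\le T$, $1\le J\le\min\{d-1,n\}$ and $W=W_{(n)}$. We show that every algorithm has an instance, with all hazards at least 1, on which
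$$\mathbb E\mathcal R\ge c(1-\lambda)\min\Big\{\frac n{\sqrt J},\ \sqrt{W^kMJn}\Big\}.\tag{12}$$
If $J=1$, this instance also has $\mathcal R^{\rm fix}=\mathcal R$. The theorem follows by taking $n=T$, $\tau_t=-\ln(1-1/w)$, and $J=d-1$ or $J=1$.

*The instances.* Among the $n$ steps with the shortest windows, form $J$ disjoint groups of $m=\lfloor n/J\rfloor\ge n/(2J)$ steps. Group $j$ has context $(\mathbf e_d+\mathbf e_j)/\sqrt2$. All other steps have context $0$ and no clicks. Let
$$\epsilon=\min\Big\{J^{-1/2},\ \sqrt{MW^k/(512m)}\Big\},$$
and choose a special action $a_j$ for each group, uniformly and independently.

Within a group, every action is clicked with probability $1/4$. A click converts with probability $(1+\epsilon)/4$ for the special action and $1/4$ for the others. If $k=1$, all hazards equal 1, so $\beta_A^*=0$ and the exact weights reveal nothing about $a_j$. If $k=3$, the special action has hazard $2/(1+\epsilon)$ and the others have hazard 2.

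An ordinary action has mean reward $r_0\le1/4$, and the gap is $g=(1-\lambda)\epsilon/16$. These rewards, and the hazards for $k=3$, are realized by
$$\theta_A^*=\sqrt2\Big(r_0\mathbf e_d+g\sum_{j:a_j=A}\mathbf e_j\Big),\qquad\beta_A^*=\sqrt2\Big((\ln2)\,\mathbf e_d-\ln(1+\epsilon)\sum_{j:a_j=A}\mathbf e_j\Big).$$
Since $J\epsilon^2\le1$, we have $\|\theta_A^*\|_2<1$ and $\|\beta_A^*\|_2<2$.

*Information in one record.* Given a click, the feedback has a density on $[0,\tau]$ and an atom at "no logged conversion". Let $f_0$ and $f_1$ be the densities for an ordinary and a special action, and put $I=\int_0^\tau f_1(1-f_0/f_1)^2$. Since $\int f_1\le1/2$, Cauchy–Schwarz gives
$$\mathrm{KL}\le\chi^2=I+\frac{\big(\int(f_1-f_0)\big)^2}{1-\int f_1}\le2I .$$

For $k=1$, we have $f_0(u)=e^{-u}/4$ and $f_1=(1+\epsilon)f_0$. Hence $I\le\epsilon^2/W$.

For $k=3$, we have $f_0(u)=\frac12e^{-2u}$ and $f_1(u)=\frac12e^{-2u/(1+\epsilon)}$. These agree at $u=0$, and $0\le1-f_0/f_1\le2\epsilon u$. Hence
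$$I\le2\epsilon^2\int_0^\tau u^2e^{-u}\,du\le4\epsilon^2\min\{\tau,1\}^3\le\frac{32\epsilon^2}{W^3},$$
where we used $\min\{\tau,1\}\le2(1-e^{-\tau})\le2/W$. In both cases, one record has divergence at most $64\epsilon^2/W^k$.

*Averaging.* Fix $j$ and the special actions of the other groups. Let $N_a$ count the executions of $a$ in group $j$. Write $\mathbb E_a$ for the expectation when $a_j=a$, and $\mathbb E_0$ for the expectation when group $j$ has no special action. The chain rule for KL divergence and Pinsker's inequality give
$$\mathbb E_aN_a\le\mathbb E_0N_a+m\sqrt{32\epsilon^2\,\mathbb E_0N_a/W^k}.$$
Since $\sum_aN_a=m$, Jensen's inequality bounds the average over $a$ by $m/M+m/4\le3m/4$. Each group thus contributes expected regret at least $gm/4$. Summing over the groups proves (12) for some choice of special actions. When $J=1$, action $a_1$ is optimal at every step, so $\mathcal R^{\rm fix}=\mathcal R$. □

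### A.7 Proof of Theorem 5.4

*Lower bound.* Taking $J=1$ in (12) and maximizing over $n$ gives $\Omega(\Psi_k)$. Next, use the same construction with $\epsilon=1$ and the first episode as the only group. No feedback is available during that episode, so the regret is $\Omega(B)$. Both bounds hold for $\mathcal R^{\rm fix}$.

*Upper bound.* For $j=1,\dots,\lceil\log_2T\rceil$, run a separate copy of OBDF-G, with $w=2^j$, on the $n_j$ steps that have $2^{j-1}<W_t\le2^j$. By Theorem 5.2 and the trivial bound $n_j$, its expected regret is
$$\widetilde O\Big(\min\big\{n_j,\sqrt{2^{jk}n_j}\big\}+B\Big).$$
If $n_j\ge1$, then $W_{(n_j)}>2^{j-1}$, so this is $\widetilde O(\Psi_k+B)$.

If $n\ge1$ steps remain, they all have $W_t>T\ge n$. Then $n\le\Psi_k$, and arbitrary actions suffice on those steps. Summing over the $O(\log T)$ classes completes the proof. □
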